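# Dual Training of Maxout Energy-Based Models Is Free of Metastability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum likelihood training of an energy-based model (EBM) requires samples from the model, and Langevin sampling can take a time exponential in the inverse temperature $\beta$. Domingo-Enrich, Bietti, Gabrié, Bruna and Vanden-Eijnden proposed to avoid this by descending the dual of the likelihood over the law of the samples. We prove that this works for shallow maxout networks whose rank is at least the number of data points. The dual objective then satisfies a Polyak–Łojasiewicz inequality in Wasserstein space with the Gaussian constant, for every data set, dimension and temperature. Its gradient flow converges to the exact maximum likelihood distribution at rate $e^{-2t}$, even when that distribution has relaxation time $e^{c\beta}$. A robust form of the inequality gives convergence of infinite-width descent-ascent with a polynomial timescale ratio and polynomially many particles. With a rank independent of the sample size and the dimension, the same dynamics learns multimodal multi-index targets in dimension-free time, from a number of samples linear in the dimension. Rank two, that is ReLU, suffices for single-index targets. For bounded rank and unstructured data, we show that the inequality fails.

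## 1 Introduction

An EBM represents a distribution by a density proportional to $e^{-f}$, where the energy $f$ is learned from data. The gradient of the likelihood is an expectation under the current model and is usually estimated with Langevin particles. When the data have several modes, $f$ develops barriers between them. The particles then need an exponentially long time to find the right weight for each mode. Score matching avoids sampling, but it is nearly blind to those same weights [16].

Domingo-Enrich et al. [11] showed that maximum likelihood over a ball of shallow networks is dual to an entropy-regularized moment matching problem. This led them to train the neurons and the particles together, possibly with the neurons on the faster timescale. They suggested, on the basis of experiments, that the dual formulation escapes metastability. They proved no convergence result. The general theory developed since then bounds the training time through the mixing time of the Gibbs measures met along the way, which is the quantity that dual training was meant to avoid.

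We show that for a class of feature-learning energies the mixing time plays no role. The reason is visible on the line. A barrier of a ReLU network is made by a concave kink, at some location $b$. If $b$ is optimized for the current particles, then the particles and the data have the same mass on each side of $b$. *An optimized energy builds a barrier only where no net mass has to cross.* In higher dimension, the biases of a maxout neuron are the dual variables of an optimal transport problem, and they enforce the same balance on every linear region.

## 2 Problem setup and main results

Let $\tau$ be the standard Gaussian measure on $\mathbb R^D$. For a Lipschitz energy $f$, let $d\nu_f=Z_f^{-1}e^{-f}d\tau$. A maxout neuron [14] of rank $q\ge2$ is
$$\varphi(x,\theta)=\max_{j\le q}\,(w_j\cdot x-b_j)+\min_{j\le q}b_j,\qquad \theta=(w_j,b_j)_{j\le q},\quad |w_j|\le1 .$$
The last term makes $\varphi(0,\theta)=0$. A neuron of rank two is a ReLU plus an affine function.

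Let $\mathcal C_q$ be the closed convex hull of these neurons under locally uniform convergence. Let $\mathcal C_\infty$ be the set of all convex $1$-Lipschitz functions vanishing at $0$. We absorb the inverse temperature $\beta\ge1$ into the energy, and use the closed $\mathcal F_1$ ball [3]
$$\mathcal B_q=\{\beta_+g-\beta_-h:\ g,h\in\mathcal C_q,\ \beta_\pm\ge0,\ \beta_++\beta_-=\beta\}.$$

Let $\pi$ be the data distribution, with $R^2=\int|x|^2d\pi<\infty$. Typically $\pi$ is the empirical measure $\nu_n$ of $n$ points. The log-likelihood and its dual are
$$\ell(f)=-\int f\,d\pi-\log Z_f,\qquad L(\nu)=\mathrm{KL}(\nu\|\tau)+\beta\,d_q(\nu,\pi), \tag{1}$$
where $d_q(\nu,\pi)=\sup_{\varphi\in\mathcal C_q}|\int\varphi\,d(\nu-\pi)|$. Thus $\beta d_q(\nu,\pi)=\max_{f\in\mathcal B_q}\int f\,d(\nu-\pi)$. We call $f\in\mathcal B_q$ an *$\eta$-best response* to $\nu$ if it attains this maximum up to $\eta$, and a *best response* if $\eta=0$. Let $f^\star$ maximize $\ell$ over $\mathcal B_q$, and write $\nu^\star=\nu_{f^\star}$ and $L^\star=\min L$.

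Our main result, Theorem 1, is that for $q\ge n$ every best response $f$ to $\nu$ satisfies
$$L(\nu)-L^\star\le\frac12\int\Big|\nabla\log\frac{d\nu}{d\nu_f}\Big|^2d\nu .$$
The integral is the rate at which Langevin particles decrease $L$. So the dual flow converges at a universal exponential rate (Theorem 2), although $\nu^\star$ is exponentially metastable already for two data points (Proposition 1). Theorem 3 treats descent-ascent with a finite timescale ratio. Theorem 4 treats low-rank neurons and targets with hidden low-dimensional structure, and bounds the divergence from the population. Proposition 3 shows that some condition on the rank or on the data is needed.

**Related work.** The dual flow is a nonsmooth mean-field Langevin dynamics. The general global rates for such dynamics [9, 22] and for two-timescale descent-ascent [19, 20] depend on log-Sobolev constants of Gibbs measures. The local rates of [25] depend on the Poincaré constant of the equilibrium. In the example of Proposition 1, these constants are exponential in $\beta$. For fixed kernels the dual flow is the noisy MMD flow of [2]. Recent global results on MMD flows concern Coulomb kernels [10] or uniform targets [18].

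Slow mixing can also be circumvented by starting the particles at the data [17] or by reweighting them [6]. Here the particles are unweighted and may start with the wrong mass in every mode. Statistical guarantees for $\mathcal F_1$-EBMs, without an analysis of training, are in [12]. Learning to sample is cryptographically hard for general Ising models [24].

Our proofs borrow several tools. The link between convex test functions and maximal covariance is due to Carlier [7] and to Wiesel and Zhang [26]. Lemma 1 combines convexity along generalized geodesics [1] with the transport proof of the log-Sobolev inequality [23]. The stability estimate for gradients of convex functions is in the spirit of [8], and Lemma 4 uses a finite-time version of flow interchange [21]. The new point is that a best response selects a base measure, and with it a strongly convex functional that touches $L$ from below at the current iterate.

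## 3 Background

**Notation.** We write $\rho=d\nu/d\tau$ and $I(\nu\|\nu_f)=\int|\nabla\log\rho+\nabla f|^2d\nu$. The Legendre transform of $h$ is $h^*$. The letters $C,c$ denote absolute constants.

**Duality.** For every $f\in\mathcal B_q$,
$$L(\nu)\ \ge\ \mathrm{KL}(\nu\|\tau)+\int f\,d(\nu-\pi)=\mathrm{KL}(\nu\|\nu_f)+\ell(f), \tag{2}$$
with equality for best responses. The set $\mathcal B_q$ is convex and compact, and the first-order condition for $f^\star$ says that it is a best response to $\nu^\star$. This recovers the duality of [11] in our setting:
$$L^\star=L(\nu^\star)=\ell(f^\star),\qquad \mathrm{KL}(\nu\|\nu^\star)\le L(\nu)-L^\star. \tag{3}$$

**Gaussian inequalities.** The Talagrand and log-Sobolev inequalities state that
$$W_2(\nu,\tau)^2\le2\,\mathrm{KL}(\nu\|\tau)\le I(\nu\|\tau). \tag{4}$$
Suppose that $f$ is $\beta$-Lipschitz and $I(\nu\|\nu_f)\le1$, so that $I(\nu\|\tau)\le4\beta^2$. If $X\sim\nu$ has Lebesgue density $p$ and $e$ is a unit vector, then
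$$W_2(\nu,\tau)\le2\beta,\qquad \|e\cdot X\|_{L^2}\le3\beta,\qquad \|\partial_ep\|_{L^1}\le5\beta. \tag{5}$$
In particular, the density of $e\cdot X$ is at most $3\beta$.

**Langevin dynamics in a moving energy.** Let $t\mapsto f_t\in\mathcal B_\infty$ be measurable, and let $\nu_t$ be the law of the solution of
$$dX_t=-(X_t+\nabla f_t(X_t))\,dt+\sqrt2\,dW_t,\qquad \mathrm{KL}(\nu_0\|\tau)<\infty. \tag{6}$$
The Fisher information of $\nu_t$ is locally integrable in time [4, Thm. 7.4.1]. Put $\xi_t=\nabla\log\rho_t+\nabla f_t$ and $I_t=\int|\xi_t|^2d\nu_t$. Then $\partial_t\nu_t=\nabla\cdot(\nu_t\xi_t)$. By this equation and the Wasserstein chain rule [1, Ch. 10], the two functions below are absolutely continuous, and
$$\frac d{dt}\mathrm{KL}(\nu_t\|\tau)=-\int\nabla\log\rho_t\cdot\xi_t\,d\nu_t,\qquad \frac d{dt}\int\psi\,d\nu_t=-\int\nabla\psi\cdot\xi_t\,d\nu_t \tag{7}$$
for Lipschitz $\psi$. Synchronous coupling with the Ornstein–Uhlenbeck process gives
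$$W_\infty(\nu_f,\tau)\le\beta\ \text{ for } f\in\mathcal B_\infty,\qquad W_\infty(\nu_t,\tau)\le\beta\ \text{ if }\nu_0=\tau. \tag{8}$$

**Optimal transport.** For measures with finite second moments, let $M(\nu,\mu)$ be the maximum of $\mathbb E[X\cdot Y]$ over couplings $X\sim\nu$, $Y\sim\mu$. Let $\nu$ have a density. By Brenier's theorem, there is a convex $u$ with $(\nabla u)_\#\nu=\mu$, and for any such $u$ the unique optimal coupling is $Y=\nabla u(X)$. If $\mu,\nu,\nu'$ have finite entropy and $T,T'$ are the Brenier maps from $\mu$ to $\nu,\nu'$, then $\int p\log p$ is convex along the *generalized geodesic* $((1-s)T+sT')_\#\mu$ [1, Prop. 9.3.9].

## 4 The dual landscape of maxout $\mathcal F_1$-EBMs

The results of this section are proved in Appendix A. We make the following assumption.

**Assumption 1.** Either $\pi$ is supported on at most $q$ points, or $q=\infty$.

When $D=1$ this is no restriction. Every function in $\mathcal C_\infty$ is then an average of the functions $|x-b|-|b|$ and $\pm x$, so $\mathcal C_2=\mathcal C_\infty$.

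**Theorem 1.** *Under Assumption 1, let $f$ be an $\eta$-best response to $\nu$, with $I=I(\nu\|\nu_f)<\infty$.*

*(i) If $\eta=0$, then $L(\nu)-L^\star\le I/2$.*

*(ii) If $I\le1$, then $L(\nu)-L^\star\le I+\eta+9D\beta^2\sqrt\eta$.*

Distant translates of $\tau$ show that the constant $1/2$ is optimal.

A *dual flow* is a solution of (6) in which $f_t$ is a best response to $\nu_t$ for almost every $t$. It is the Wasserstein subgradient flow of $L$, and it formalizes the fast-neuron regime of [11].

**Theorem 2.** *Under Assumption 1, a dual flow exists from every $\nu_0$ with $\mathrm{KL}(\nu_0\|\tau)<\infty$. Every such flow satisfies*
$$\mathrm{KL}(\nu_t\|\nu^\star)\le L(\nu_t)-L^\star\le e^{-2t}\,(L(\nu_0)-L^\star),$$
$$\int_t^\infty\big(\ell(f^\star)-\ell(f_s)\big)\,ds\le\tfrac12\,e^{\beta^2+4\beta-2t}\,(L(\nu_0)-L^\star).$$

The flow therefore solves the primal problem too. By concavity of $\ell$, the energy $\int_t^{t+1}f_s\,ds$ is $\varepsilon$-optimal after a time $O(\beta^2+\log(1+L(\nu_0)/\varepsilon))$. Relaxing to equilibrium in the *known* optimal energy can take exponentially longer.

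**Proposition 1.** *For $D=1$ and $\pi=\frac12(\delta_{-1}+\delta_1)$, the Poincaré constant of $\nu^\star$ is at least $e^{\beta/40}/21$.*

## 5 Descent-ascent for maxout $\mathcal F_1$-EBMs

We now replace best responses by gradient ascent on the neurons, with $q<\infty$. Proofs are in Appendix B.

Write $\omega=(\sigma,\theta)$ with $\sigma=\pm1$, and $\varphi(x,\omega)=\sigma\varphi(x,\theta)$. Under the initial law $\gamma_0$, all parameters are independent: $\sigma$ is uniform, $w_j$ is uniform in the unit ball, and $b_j$ is standard Cauchy. The particles follow (6), and
$$f_t=\beta\int\varphi(\cdot,\omega)\,d\gamma_t(\omega),\qquad \partial_t\gamma_t=\alpha\,\gamma_t\Big(\hat F_t-\delta\log\frac{d\gamma_t}{d\gamma_0}-K_t\Big). \tag{9}$$
The scalar $K_t$ keeps $\gamma_t$ a probability measure. The function $\hat F_t$ is any measurable estimate of the moment mismatch:
$$F_t(\omega)=\int\varphi(x,\omega)\,d(\nu_t-\pi)(x),\qquad \|\hat F_t-F_t\|_\infty\le\zeta. \tag{10}$$
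This is the Fisher–Rao part of the neuron dynamics in [11], with timescale ratio $\alpha$ and an added weight decay $\delta\in(0,\frac12]$. Our unit of time equals $\beta$ of theirs. Explicitly,
$$\gamma_t\propto e^{G_t/\delta}\gamma_0,\qquad \partial_tG_t=\alpha\delta(\hat F_t-G_t),\qquad G_0=0. \tag{11}$$
For $\zeta=0$ the system is well posed, by Picard iteration on $G$ and Girsanov's theorem.

With $C_0$ the absolute constant of Lemma 3, set
$$A=3(\beta+\sqrt D+R),\qquad \kappa=C_0\,qD\,\delta\log(A/\delta),\qquad H=L(\nu_0)+d_q(\nu_0,\pi)^2 .$$

**Theorem 3.** *Let $\pi$ be supported on at most $q$ points and let $\varepsilon\in(0,1)$. Suppose that $\kappa\le c\,\varepsilon^2/(D^2\beta^5)$, $\alpha\ge4\beta^2/\delta^3$ and $\alpha\delta\zeta^2\le\varepsilon/32$. Then*
$$\mathrm{KL}(\nu_t\|\nu^\star)\le L(\nu_t)-L^\star\le\varepsilon\qquad\text{for all }t\ge8H+4\log_2(4/\varepsilon).$$

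The conditions can be met with $1/\delta$, $\alpha$ and $1/\zeta$ polynomial in $q,D,\beta,1/\varepsilon$ and $\log(2+R)$.

To generalize in high dimension one wants $q\ll n$. The next result covers this regime. The algorithm is not given the subspace $U$.

**Theorem 4.** *Let $f_p\in\mathcal B_\infty$ depend only on the projection of $x$ onto a subspace $U$ of dimension $k\ge1$. Let $\pi=\nu_n$ be the empirical measure of $n$ independent samples from $\nu_p=\nu_{f_p}$. Let $\varepsilon\in(0,1)$ and $\Lambda=2k\beta/\varepsilon$. Suppose that $k=1$ or $q\ge\Lambda^{Ck}$, and that*
$$n\ge D\,(q\Lambda)^C,\qquad \kappa\le(q\Lambda)^{-C},\qquad \alpha\ge4\beta^2/\delta^3,\qquad \alpha\delta\zeta^2\le\Lambda^{-C}.$$
*Then, with probability at least $0.99$ over the sample,*
$$\mathrm{KL}(\nu_t\|\nu_p)\le\varepsilon\qquad\text{for all }t\ge\Lambda^CH .$$
*If $\nu_0=\tau$, then $H\le6\beta^2$ on the same event.*

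The targets include every teacher $\sum_ja_j(w_j\cdot x-b_j)_+$ with $w_j\in U$, $|w_j|\le1$ and $\sum_j|a_j|\le\beta$. Nothing is assumed about their modes or barriers.

The tolerance $\zeta$ allows a finite number of particles, so Theorems 3 and 4 do not rely on exponentially rare events.

**Proposition 2.** *Let $\nu_0=\tau$, $T\ge1$ and $\zeta\in(0,1)$. There is an estimate $\hat F_t$, computed from $\mathrm{poly}(q,D,\beta,T,1/\zeta)$ particles following (6), that satisfies (10) on $[0,T]$ with probability at least $0.99$. Here $\nu_t$ is the conditional law of any further particle, given those used for the estimate.*

## 6 Links with score matching

When $\nu=\pi$, every energy is a best response, and (2) and (3) give $L(\pi)-L^\star=\min_{f\in\mathcal B_q}\mathrm{KL}(\pi\|\nu_f)$. Theorem 1(i) then compares the optimal values of the two classical losses.

**Corollary 1.** *If $I(\pi\|\tau)<\infty$, then*
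$$\min_{f\in\mathcal B_\infty}\mathrm{KL}(\pi\|\nu_f)\le\frac12\inf_{f\in\mathcal B_\infty}I(\pi\|\nu_f).$$

So the class $\mathcal B_\infty$ as a whole satisfies the Gaussian log-Sobolev inequality, although its members need not. Wrong mode weights left by score matching can always be repaired within the same ball. For bounded rank this is false, because a sum of neurons can have many more linear regions than biases.

**Proposition 3.** *Let $q<\infty$, $D\ge C\log(q\beta)$ and $\beta\ge CD\log D$. There are $\pi$ and $f\in\mathcal B_q$ with*
$$I(\pi\|\nu_f)\le8D\,e^{-\beta/(12D)},\qquad L(\pi)-L^\star\ge1/10 .$$

Hence, for fixed $q$ and general data, Theorem 1(i) fails even if $1/2$ is replaced by a polynomial in $\beta$ and $D$. The proof is in Appendix C.

## 7 Discussion and outlook

For sufficiently expressive shallow energies, the dual formulation removes metastability from maximum likelihood training. The mechanism is a form of feature learning: the biases adapt to the particles.

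The results have limits. They concern infinite width and continuous time. A version of Theorem 4 with few neurons would have to confront the statistical query lower bounds for finding a hidden non-Gaussian direction [13]. At finite $\alpha$ we control the law of the particles but not the energy. Our $\alpha$ is polynomially large, so the good behavior at $\alpha\approx1$ reported in [11] remains unexplained. We also do not know whether rank two suffices in Theorem 4 for fixed $k\ge2$.

## A Proofs of Section 4

***Proof of Theorem 1.*** Write $f=\beta_+g-\beta_-h$. Choose a Borel selection $y(x)\in\partial h(x)$, and set $\mu=y_\#\pi$ and $m=\int x\cdot y(x)\,d\pi$. The measure $\mu$ is supported in the unit ball, and on at most $q$ points if $q<\infty$. For $\nu'$ with $\mathrm{KL}(\nu'\|\tau)<\infty$, define
$$\Psi(\nu')=\mathrm{KL}(\nu'\|\tau)+\beta_+\int g\,d(\nu'-\pi)+\beta_-\big(m-M(\nu',\mu)\big).$$

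*Step 1: $\Psi\le L$.* Let $u$ be a Brenier potential from $\nu'$ to $\mu$, and put
$$h'(x)=\sup_{y\in\operatorname{supp}\mu}\big(x\cdot y-u^*(y)\big).$$
For $\nu'$-almost every $x$ the supremum is attained at $\nabla u(x)$, so $\nabla h'=\nabla u$ there. The function $h'$ is convex and $1$-Lipschitz. If $q<\infty$, it is a maximum of at most $q$ affine functions. Hence $h'-h'(0)\in\mathcal C_q$. This is the only use of Assumption 1.

The Fenchel–Young inequality and its equality case give
$$m\le\int h'\,d\pi+\int h'^*d\mu,\qquad M(\nu',\mu)=\int h'\,d\nu'+\int h'^*d\mu .$$
Therefore
$$\Psi(\nu')\le\mathrm{KL}(\nu'\|\tau)+\int(\beta_+g-\beta_-h')\,d(\nu'-\pi)\le L(\nu').$$

*Step 2: $\Psi$ touches $L$ at $\nu$, up to $\eta$.* Let $\tilde h$ be the function $h'$ obtained for $\nu'=\nu$. Set
$$\Delta(x)=h(x)+h^*(\nabla\tilde h(x))-x\cdot\nabla\tilde h(x)\ge0,\qquad \bar\Delta=\int\Delta\,d\nu .$$
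Since $m=\int h\,d\pi+\int h^*d\mu$, we have $m-M(\nu,\mu)=\int h\,d(\pi-\nu)+\bar\Delta$. Thus
$$L(\nu)\ge\Psi(\nu)\ge L(\nu)-\eta+\beta_-\bar\Delta .$$
In particular, $\beta_-\bar\Delta\le\eta$. Now use $\Psi(\nu^\star)\le L^\star$ and apply Lemma 1 below to $\beta_+g$ and $\beta_-\tilde h$. This gives
$$L(\nu)-L^\star\le\eta+\Psi(\nu)-\Psi(\nu^\star)\le\eta+\tfrac12\,I(\nu\|\nu_{\beta_+g-\beta_-\tilde h}). \tag{12}$$
If $\eta=0$, then either $\beta_-=0$ or $\Delta=0$ $\nu$-almost everywhere. In the second case $\nabla\tilde h(x)\in\partial h(x)$, so $\nabla\tilde h=\nabla h$ $\nu$-almost everywhere. This proves (i).

*Step 3: stability.* For a unit vector $e$ and $r>0$, Fenchel–Young gives
$$h(x\pm re)\ge h(x)\pm r\,\partial_e\tilde h(x)-\Delta(x).$$
Convexity gives $h(x\mp re)\ge h(x)\mp r\,\partial_eh(x)$. Adding the two,
$$r\,|\partial_e\tilde h(x)-\partial_eh(x)|\le\Delta(x)+h(x+re)+h(x-re)-2h(x).$$
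By (5), the $\nu$-integral of the second difference is
$$\int\big(h(x+re)-h(x)\big)\big(p(x)-p(x+re)\big)\,dx\le5\beta r^2 .$$
Optimizing over $r$ yields $\|\partial_e\tilde h-\partial_eh\|_{L^1(\nu)}\le2\sqrt{5\beta\bar\Delta}$. The integrand is at most $2$, so summing over an orthonormal basis gives
$$\beta_-^2\,\|\nabla\tilde h-\nabla h\|_{L^2(\nu)}^2\le4D\beta_-^2\sqrt{5\beta\bar\Delta}\le9D\beta^2\sqrt\eta .$$
The last term of (12) is at most $I$ plus this quantity, which proves (ii). ∎

**Lemma 1.** *Let $g,h$ be convex and Lipschitz, let $I(\nu\|\tau)<\infty$, and let $\mu=(\nabla h)_\#\nu$. Put $\Phi(\nu')=\mathrm{KL}(\nu'\|\tau)+\int g\,d\nu'-M(\nu',\mu)$. Then, whenever $\mathrm{KL}(\nu'\|\tau)<\infty$,*
$$\Phi(\nu)-\Phi(\nu')\le\tfrac12I(\nu\|\nu_{g-h}).$$

Up to a constant, $\Phi$ is the objective of one step of the scheme of [15], started at $\mu$.

*Proof.* Let $\mu_j\to\mu$ be Gaussian mollifications, and let $Y_j\sim\mu_j$. Let $X_j\sim\nu$ and $X_j'\sim\nu'$ be the images of $Y_j$ under the Brenier maps. These triples have uniformly integrable second moments. So a subsequence converges in $W_2$ to a triple $(Y,X,X')$ in which $(X,Y)$ and $(X',Y)$ are both optimal couplings. In particular, $Y=\nabla h(X)$.

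Write $V=X'-X$, and let $\nu^s$ be the law of $X+sV$. Convexity of the entropy along generalized geodesics, strong convexity of $|x|^2/2$, and lower semicontinuity of KL give
$$\mathrm{KL}(\nu^s\|\tau)\le(1-s)\,\mathrm{KL}(\nu\|\tau)+s\,\mathrm{KL}(\nu'\|\tau)-\tfrac{s(1-s)}2\,\mathbb E|V|^2 .$$

Suppose first that $\log\rho$ is Lipschitz. Gibbs' inequality gives $\mathrm{KL}(\nu^s\|\tau)\ge\mathbb E\log\rho(X+sV)$, with equality at $s=0$. Subtract $\mathrm{KL}(\nu\|\tau)$, divide by $s$ and let $s\to0$:
$$\mathrm{KL}(\nu'\|\tau)-\mathrm{KL}(\nu\|\tau)\ge\mathbb E\big[\nabla\log\rho(X)\cdot V+\tfrac12|V|^2\big].$$
Moreover,
$$\int g\,d(\nu'-\nu)\ge\mathbb E[\nabla g(X)\cdot V],\qquad M(\nu',\mu)-M(\nu,\mu)=\mathbb E[\nabla h(X)\cdot V].$$
With $\xi=\nabla(\log\rho+g-h)$, these three relations give
$$\Phi(\nu')-\Phi(\nu)\ge\mathbb E\big[\xi(X)\cdot V+\tfrac12|V|^2\big]\ge-\tfrac12\,\mathbb E|\xi(X)|^2 .$$

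In general, choose $\psi_j\in C_c^\infty$ converging to $\sqrt\rho$ in $H^1(\tau)$. Let $\rho_j\propto\psi_j^2+c_j$, with $c_j>0$ small enough that $\sqrt{\rho_j}\to\sqrt\rho$ in $H^1(\tau)$. Each $\log\rho_j$ is Lipschitz, so the lemma holds for $\rho_j\tau$. We pass to the limit in each term.

- The Fisher informations $\int|2\nabla\sqrt{\rho_j}+\sqrt{\rho_j}\,\nabla(g-h)|^2d\tau$ converge.
- The second moments are bounded by (4), so $\int(1+|x|)|\rho_j-\rho|\,d\tau\to0$. Hence $\int(g-x\cdot\nabla h)\rho_j\,d\tau$ converges.
- We have $(\nabla h)_\#(\rho_j\tau)\to\mu$ in $W_2$, and $M(\nu',\cdot)$ is continuous in $W_2$.

Lower semicontinuity of KL completes the proof. ∎

***Proof of Theorem 2.*** *Rates.* By (7), the function $t\mapsto d_q(\nu_t,\pi)$ is absolutely continuous. For almost every $t$, it is differentiable at $t$, the energy $f_t$ is a best response, and $t$ is a Lebesgue point of the $L^1$-valued map $s\mapsto\xi_s\nu_s$. For such $t$, the function
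$$s\mapsto\beta d_q(\nu_s,\pi)-\int f_t\,d(\nu_s-\pi)$$
is nonnegative, vanishes at $s=t$, and is differentiable there. Its derivative is therefore zero. With (7), this gives $\frac d{dt}L(\nu_t)=-I_t$. Theorem 1(i), Grönwall's lemma and (3) give the first bound.

By [5, Thm. 1.4], for $\beta$-Lipschitz $f$ the measure $\nu_f$ is the image of $\tau$ under an $e^{\beta^2/2+2\beta}$-Lipschitz map. Hence $\mathrm{KL}(\cdot\|\nu_f)\le\frac12e^{\beta^2+4\beta}I(\cdot\|\nu_f)$. By (2) and (3),
$$\ell(f^\star)-\ell(f_s)\le L(\nu_s)-\ell(f_s)=\mathrm{KL}(\nu_s\|\nu_{f_s})\le\tfrac12e^{\beta^2+4\beta}I_s .$$
Since $\int_t^\infty I_s\,ds=L(\nu_t)-L^\star$, the second bound follows.

*Existence.* It suffices to work on $[0,1]$ and iterate. Let $\nu^j$ solve (6), with $f^j_t$ a best response to $\nu^j_{\lfloor jt\rfloor/j}$. By (7),
$$\frac d{dt}\mathrm{KL}(\nu^j_t\|\tau)\le\tfrac12\big(\beta^2-I(\nu_t^j\|\tau)\big).$$
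So the second moments and $\int_0^1I(\nu^j_t\|\tau)\,dt$ are bounded uniformly in $j$, and the curves are uniformly $\frac12$-Hölder in $W_1$. A subsequence converges uniformly in $W_1$ to a curve $\nu_t$. The Fisher bound controls $\int_0^1\|\nabla p_t^j\|_{L^1}dt$, so by mollification the densities also converge in $L^1([0,1]\times\mathbb R^D)$.

Along a further subsequence, $(f^j,\nabla f^j)$ converges weakly in $L^2(dt\otimes\tau)$ to some $(f,\nabla f)$. The gradients are bounded, so the Fokker–Planck equation passes to the limit. By the superposition principle and weak uniqueness for (6), $\nu_t$ is the law of $X_t$.

Finally, fix $\eta>0$. For large $j$, $f_t^j$ is an $\eta$-best response to $\nu_t$ for all $t$. This condition is convex and closed in $L^2(dt\otimes\tau)$, hence weakly closed. So $f_t$ is a best response for almost every $t$. ∎

***Proof of Proposition 1.*** Up to constants, $\mathcal B_q$ consists of the differences $g-h$ of convex functions with $\operatorname{Lip}g+\operatorname{Lip}h\le\beta$. By concavity of $\ell$, we may take an optimal pair to be even.

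Replace $h$ by $h(1)+a(|x|-1)$, where $0\le a\in\partial h(1)$. Replace $g$ by $g(1)+b(|x|-1)_+$, where $b=\operatorname{Lip}g$. This preserves the energy at $\pm1$ and lowers it nowhere. So, up to a constant,
$$f^\star=b(|x|-1)_+-a(|x|-1),$$
and $(a,b)$ minimizes the partition function $Z$ of this expression subject to $a+b\le\beta$.

The choice $(\beta/3,2\beta/3)$ gives $Z\le12\,c_*/\beta$, where $c_*$ is the density of $\tau$ at $0$. Integrating over $[-1,1]$ gives $Z\ge2c_*e^{-1/2}/(1+a)$. Hence $1+a\ge\beta/10$. Comparing densities,
$$\nu^\star(|x|\le\tfrac12)\le4e^{-a/4}\,\nu^\star(\tfrac34\le|x|\le1). \tag{13}$$
The odd function $\psi=\max(-1,\min(2x,1))$ therefore satisfies $\int\psi'^2d\nu^\star\le16e^{-a/4}\operatorname{Var}_{\nu^\star}\psi$. Finally, $e^{a/4}/16\ge e^{\beta/40}/21$. ∎

## B Proofs of Section 5

Let $S(F)=\delta\log\int e^{F/\delta}d\gamma_0$. By Jensen's inequality and the symmetry of $\sigma$, we have $0\le S(F_t)\le d_q(\nu_t,\pi)$. Define the lag of the neurons and a Lyapunov function by
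$$\lambda_t=\|F_t-G_t\|_\infty,\qquad V_t=\mathrm{KL}(\nu_t\|\tau)+\beta S(F_t)+\lambda_t^2 .$$
Note that $V_0\le H$.

***Proof of Theorem 3.*** By Theorem 1(ii) and the bound on $\kappa$, Lemma 2 below applies to every $\iota\in[\varepsilon/8,1/2]$, with $v=L^\star+\iota+\varepsilon/4$. The level for $\iota=1/2$ is reached by time $8H$. Each halving of $\iota$ takes at most $4$ further units of time. After at most $\log_2(4/\varepsilon)$ halvings, $\iota\in(\varepsilon/8,\varepsilon/4]$. From then on, $L(\nu_t)-L^\star\le\varepsilon/2+2\beta\kappa\le\varepsilon$. ∎

**Lemma 2.** *Let $\iota\in(0,1]$, $\alpha\ge4\beta^2/\delta^3$, $\alpha\delta\zeta^2\le\iota/4$ and $v\le L(\tau)+1$. Suppose that $L(\nu)\le v$ whenever $\nu$ has a $2\beta\kappa$-best response $f$ with $I(\nu\|\nu_f)\le\iota$. Then, for all $s\ge0$ and $t\ge s+4(V_s-v-\delta^2)_+/\iota$,*
$$V_t\le v+\delta^2,\qquad L(\nu_t)\le v+2\beta\kappa .$$

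*Proof.* Let $\gamma_t'\propto e^{F_t/\delta}\gamma_0$, with energy $f_t'$. Differentiating along the segment from $G_t$ to $F_t$ shows that $\int d|\gamma_t'-\gamma_t|\le\lambda_t/\delta$. Hence $|\nabla f_t'-\nabla f_t|\le\beta\lambda_t/\delta$, and (7) gives
$$\frac d{dt}\big(\mathrm{KL}(\nu_t\|\tau)+\beta S(F_t)\big)=-\int(\nabla\log\rho_t+\nabla f_t')\cdot\xi_t\,d\nu_t\le-I_t+\frac\beta\delta\lambda_t\sqrt{I_t}.$$
By (7) and Duhamel's formula for (11), $\lambda_t$ is absolutely continuous, with
$$\dot\lambda_t\le\sqrt{I_t}-\alpha\delta\lambda_t+\alpha\delta\zeta .$$
Since $(\beta/\delta+2)^2\le4\beta^2/\delta^2\le\alpha\delta$, Young's inequality yields
$$\dot V_t\le-\tfrac12\big(I_t+\alpha\delta\lambda_t^2\big)+\alpha\delta\zeta^2. \tag{14}$$

Suppose that $I_t+\alpha\delta\lambda_t^2\le\iota$. Then $\lambda_t\le\delta/(2\beta)$, and by (5) the second moment of $\nu_t$ is at most $A^2$. We have $\int G_t\,d\gamma_t=S(G_t)+\delta\,\mathrm{KL}(\gamma_t\|\gamma_0)\ge S(G_t)$, so Lemma 3 gives
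$$\int F_t\,d\gamma_t\ge S(F_t)-2\lambda_t\ge d_q(\nu_t,\pi)-2\kappa .$$
Thus $f_t$ is a $2\beta\kappa$-best response, and $V_t\le L(\nu_t)+\lambda_t^2\le v+\delta^2$.

By (14), it follows that $\dot V_t\le-\iota/4$ at almost every time with $V_t>v+\delta^2$. This proves the first claim. At the stated times, $\mathrm{KL}(\nu_t\|\tau)\le\beta(\sqrt D+R)+2$. By (4), the second moment of $\nu_t$ is then at most $A^2$. Lemma 3 gives $L(\nu_t)\le V_t+\beta\kappa\le v+2\beta\kappa$. ∎

**Lemma 3.** *There is an absolute constant $C_0\ge2$ with the following property. If $\nu$ and $\pi$ have second moments at most $A^2$, then $F(\omega)=\int\varphi(x,\omega)\,d(\nu-\pi)$ satisfies $S(F)\ge d_q(\nu,\pi)-\kappa$.*

*Proof.* Fix $\omega$, and shift its biases so that $\min_jb_j=0$. Truncate them at $B=A^2/\delta$. This changes the neuron by at most $2|x|\mathbf 1_{|x|>B/2}\le4|x|^2/B$, so it changes $F$ by at most $8\delta$.

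Now move each $w_j$ and $b_j$ by at most $r=\delta/A$. Up to an additive constant, the neuron changes by at most $r(|x|+1)$, so $F$ changes by at most $4\delta$. The neurons obtained in this way have $\gamma_0$-mass at least $\frac12\big((r/2)^D\,cr/B^2\big)^q$. Hence
$$S(F)\ge F(\omega)-12\delta-CqD\,\delta\log(A/\delta).$$
Take the supremum over $\omega$. ∎

***Proof of Theorem 4.*** Let $L_p$ be the objective (1) with $\nu_p$ in place of $\pi$. Let $K=\mathrm{KL}(\nu_p\|\tau)$, which is at most $\beta^2/2$ by (4). A superscript $U$ denotes the marginal on $U$, so that $\nu_p=\nu_p^U\otimes\tau^\perp$.

*Approximation error.* Put $A_k=\sqrt k+2\beta$. Let $a_q=5A_kq^{-1/(2k)}$ if $k\ge2$, and $a_q=0$ if $k=1$. We claim that
$$d_\infty(\nu^U,\nu_p^U)\le d_q(\nu,\nu_p)+a_q\qquad\text{whenever }W_2(\nu,\tau)\le2\beta. \tag{15}$$
For $k=1$ this holds because $\mathcal C_2=\mathcal C_\infty$ on the line.

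For $k\ge2$, let $r=\sqrt3A_kq^{-1/(2k)}$. If $r\le A_k$, take an $r$-net of at most $q$ points in the ball of $U$ of radius $A_k^2/r$. Otherwise take the single point $0$. A convex $1$-Lipschitz function exceeds the maximum of its supporting affine functions at these points by at most twice the distance to the set of points. Both marginals have second moment at most $A_k^2$, so under each of them this error has mean at most $5r/2\le a_q$. This proves (15).

The identity in (2), applied to $f_p$, and (15) now give
$$\mathrm{KL}(\nu\|\nu_p)\le L_p(\nu)-K+\beta a_q\qquad\text{whenever }W_2(\nu,\tau)\le2\beta. \tag{16}$$

*Statistical error.* Let $s_n=d_q(\nu_n,\nu_p)$. Then $|L-L_p|\le\beta s_n$. Also, a $2\beta\kappa$-best response for $L$ is an $\eta$-best response for $L_p$, with $\eta=2\beta(\kappa+s_n)$. By Lemma 5 and Markov's inequality, $s_n\le(q\Lambda)^{-C/4}$ with probability at least $0.99$, provided $C$ is large. We work on this event.

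*Conclusion.* Take $\iota=\Lambda^{-C_1}$, with $C_1$ a large absolute constant and $C$ large compared with $C_1$. Then the quantity $u$ of Lemma 4 is at most $c\,\varepsilon^2/(k^2\beta^4)$, with $c$ as small as we wish. So the hypothesis of Lemma 2 holds with $v=K+\varepsilon/2$. The condition $v\le L(\tau)+1$ follows from (16) at $\nu=\tau$.

For $t\ge4H/\iota$, we obtain $L_p(\nu_t)\le K+3\varepsilon/4$. In particular $W_2(\nu_t,\tau)\le2\beta$ by (4), and (16) gives $\mathrm{KL}(\nu_t\|\nu_p)\le\varepsilon$. Finally, (8) gives $d_q(\tau,\nu_n)\le\beta+s_n\le2\beta$, so $H\le6\beta^2$ when $\nu_0=\tau$. ∎

**Lemma 4.** *Let $f\in\mathcal B_q$ be an $\eta$-best response to $\nu$ for $L_p$, with $I(\nu\|\nu_f)\le\iota$ and $\eta,\iota\in(0,1]$. Put $J=\sqrt\iota+Cq\beta^2\eta^{1/8}$ and $u=\beta(J+a_q)$. If $u\le\frac12$, then $L_p(\nu)-K\le Ck\beta^2\sqrt u$.*

*Proof.* *Step 1: $\nu$ is nearly Gaussian along $U^\perp$.* Let $P_r$ be the Ornstein–Uhlenbeck semigroup acting on the $U^\perp$ variables. We first show that, for $r\le1$,
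$$\|\nabla P_rf-\nabla f\|_{L^2(\nu)}\le Cq\beta^2r^{1/6}. \tag{17}$$
Gradients of convex functions converge almost everywhere under locally uniform limits. So it suffices to prove the bound $Cq\beta r^{1/6}$ for a single neuron $\varphi$.

Let $X\sim\nu$, and let $X_r$ be the corresponding Ornstein–Uhlenbeck process started at $X$. By (5), $\mathbb E|e\cdot(X_r-X)|^2\le11\beta^2r$ for every unit vector $e$. A fixed hyperplane therefore separates $X$ from $X_r$ with probability at most
$$\inf_{z>0}\big(6\beta z+11\beta^2r/z^2\big)\le17\beta^{4/3}r^{1/3}.$$
The gradient of $\varphi$ changes only across at most $q^2$ hyperplanes. Also, $\nabla P_r\varphi(X)$ is within $r$ of $\mathbb E[\nabla\varphi(X_r)\mid X]$. This proves (17).

Now $P_s$ maps a neuron to an average of neurons plus a constant, so $P_sf-P_sf(0)\in\mathcal B_q$. It also preserves $\nu_p$. Since $f$ is an $\eta$-best response, integration by parts gives
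$$\eta\ge\int(P_sf-f)\,d\nu=-\int_0^s\!\!\int\nabla_\perp P_rf\cdot\nabla_\perp\log\rho\,d\nu\,dr .$$
Let $J_0=\|\nabla_\perp\log\rho\|_{L^2(\nu)}$. Using (17) and $\|\nabla\log\rho+\nabla f\|_{L^2(\nu)}\le\sqrt\iota$, we get
$$\eta/s\ge J_0^2-\big(\sqrt\iota+Cq\beta^2s^{1/6}\big)J_0 .$$
The choice $s=\eta^{3/4}$ gives $J_0\le J$.

*Step 2: reduction to $U$.* Let $\bar f(x_U)=\int f(x_U+z)\,d\tau^\perp(z)$. Up to a constant, $\bar f$ belongs to the ball $\mathcal B_\infty$ on $U$. Applying (4) to the conditional laws of $\nu$ given $x_U$ yields
$$\mathrm{KL}(\nu\|\tau)\le\mathrm{KL}(\nu^U\|\tau^U)+J^2/2,\qquad\Big|\int f\,d\nu-\int\bar f\,d\nu^U\Big|\le\beta J. \tag{18}$$
Moreover,
$$\nabla\log\rho^U+\nabla\bar f=\mathbb E_\nu[\nabla_U(\log\rho+f)\mid x_U]+\int\nabla_Uf\ d\big(\tau^\perp-\nu(\cdot\mid x_U)\big).$$
By Pinsker's inequality and (4), the last term has $L^2(\nu^U)$ norm at most $\beta J$. Hence
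$$I(\nu^U\|\nu_{\bar f})\le(\sqrt\iota+\beta J)^2\le4u^2\le1 .$$

We have $\int f\,d\nu_p=\int\bar f\,d\nu_p^U$. By (15) and (18), $\bar f$ is therefore a $2u$-best response to $\nu^U$ for the objective
$$L^U=\mathrm{KL}(\cdot\|\tau^U)+\beta\,d_\infty(\cdot,\nu_p^U).$$
Since $\min L^U\le L^U(\nu_p^U)=K$, Theorem 1(ii) in dimension $k$ gives
$$L^U(\nu^U)-K\le4u^2+2u+9k\beta^2\sqrt{2u}.$$
Finally, (18) and the near-optimality of $f$ give $L_p(\nu)\le L^U(\nu^U)+J^2/2+\beta J+\eta$. ∎

**Lemma 5.** *If $|x_1|,\dots,|x_m|\le r$ and $z_1,\dots,z_m$ are independent uniform signs, then*
$$\mathbb E\sup_{\varphi\in\mathcal C_q}\Big|\frac1m\sum_iz_i\varphi(x_i)\Big|\le\frac{6qr}{\sqrt m}.$$
*If $W_\infty(\nu,\tau)\le\beta$, the empirical measure $\hat\nu$ of $m$ independent samples from $\nu$ satisfies*
$$\mathbb E\,d_q(\hat\nu,\nu)\le12q\,\big(\beta+\sqrt D+\sqrt{2\log m}\big)/\sqrt m .$$

*Proof.* On these points, every neuron is a maximum of $q$ functions $w\cdot x-b$ with $|w|\le1$ and $0\le b\le2r$. This affine class has Rademacher complexity at most $3r/\sqrt m$. By the identity $\max(a,b)=\frac12(a+b+|a-b|)$ and the contraction principle, the complexity is subadditive under maxima. Since $0\in\mathcal C_q$, the absolute value costs a factor $2$. The second claim follows by symmetrization and Gaussian concentration of $\max_i|x_i|$. ∎

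***Proof of Proposition 2.*** Cut $[0,T]$ into intervals of length $r=c\zeta^2/(\beta^2+D)$, and reserve a batch of $m$ particles for each interval. All particles start independently from $\tau$ and follow (6) with independent noises. At the start of an interval, compute $\hat F$ from the empirical measure of its batch. Use this estimate throughout the interval, and discard the batch.

Given the earlier batches, the current batch is an independent sample from $\nu_t$. By (8), Lemma 5, Markov's inequality and a union bound, a polynomial $m$ makes all sampling errors at most $\zeta/2$ with probability $0.99$. Within an interval,
$$\|F_t-F_s\|_\infty\le W_1(\nu_t,\nu_s)\le(2\beta+\sqrt D)\,r+\sqrt{2Dr}\le\zeta/2 .$$
Adding the two errors gives (10). ∎

## C Proofs of Section 6

***Proof of Proposition 3.*** Let $a=\beta/(3D)$ and
$$f(x)=a\sum_{i=1}^D\big(|x_i-1|+|x_i+1|-|x_i|-2\big)\in\mathcal B_2\subseteq\mathcal B_q .$$
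The measure $\nu_f$ is a product of symmetric double wells. As in (13), $p_0:=\nu_f(|x_1|\le\frac12)\le4e^{-a/4}$. The assumption on $\beta$ ensures that $Dp_0\le0.01$.

Let $\chi(x)=\prod_i\min(2|x_i|,1)$. For an odd function $z:\{\pm1\}^D\to\{\pm1\}$, define the probability measure
$$d\pi=\big(1+\tfrac12z(\operatorname{sign}x)\,\chi(x)\big)\,d\nu_f .$$
Its density with respect to $\nu_f$ is Lipschitz and at least $\frac12$. The squared gradient of this density is at most $\sum_i\mathbf 1_{|x_i|\le1/2}$. Therefore
$$I(\pi\|\nu_f)\le2Dp_0\le8De^{-\beta/(12D)}.$$

Choose the values of $z$ on $\{s_1=1\}$ independently and uniformly. Condition on $(|x_i|)_i$, and apply Lemma 5 to each of the half-cubes $\{s_1=\pm1\}$, with $m=2^{D-1}$. With (8), this gives
$$\mathbb E_z\,d_q(\pi,\nu_f)\le3q\,(\beta+\sqrt D)\,2^{-(D-1)/2}.$$
By the assumption on $D$, some $z$ achieves $\beta d_q(\pi,\nu_f)\le0.01$.

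Since $f$ is even and $\pi-\nu_f$ is odd, $\mathrm{KL}(\pi\|\tau)=\mathrm{KL}(\pi\|\nu_f)+\mathrm{KL}(\nu_f\|\tau)$. Pinsker's inequality gives $\mathrm{KL}(\pi\|\nu_f)\ge(1-Dp_0)^2/8$. Hence
$$L(\pi)-L^\star\ge L(\pi)-L(\nu_f)\ge0.99^2/8-0.01>1/10 .\qquad∎$$
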